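# The Computational Price of Optimising Both Levels in Sparse Reward Hierarchical Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In goal-conditioned Hierarchical Reinforcement Learning (HRL), each low-level policy can be optimised for its own sub-goal, or all of them can be optimised jointly with the high-level policy. We determine how much of the benefit of joint optimisation can be guaranteed in polynomial time. Suppose that an episode has $H$ high-level steps and that every sub-goal can be reached with probability at least $(1+\lambda/H)^{-1}$. Separate optimisation then secures a fraction $e^{-\lambda}$ of the optimal value. With three exits per room, we show that any better guarantee is NP-hard. This holds even if one policy per room type is almost perfect and the algorithm may store any constant number. With two exits and $m$ policies per room type, the optimal guarantee is exactly $e^{-\lambda/U(m/2-1)}$, where $U$ is the renewal function of the uniform distribution. It follows that the linear term in the known regret bound for this setting is unavoidable for efficient hierarchical learners, and we identify its optimal worst-case coefficient.

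## 1 INTRODUCTION

A goal-conditioned hierarchy stores a few low-level policies, or *skills*, for each type of room and reuses them in every copy of that room. Drappo et al. (2025) study such hierarchies under a sparse reward and a known decomposition. The regret bound of their algorithm, GHRL, has two parts: the regret of the low-level learners, and a term that is linear in the number of episodes.

Two different optima appear in that work under the same symbol. In the first, each skill maximises the probability of its own sub-goal. This is what GHRL learns. In the second, the skills and the high-level policy together maximise the probability of the final goal. This is the benchmark in the definition of regret. The first optimum is easy to compute, and so is the optimum of the original MDP. We ask how closely an efficient algorithm can approach the second, which lies between them.

We give the exact answer in terms of the reliability $\lambda$, the number of exits $n$, and the number of skills $m$. Theorem 4.1 provides an algorithm, and Theorem 4.2 shows that improving its guarantee is NP-hard. With three or more exits, separate optimisation is already optimal in the worst case. With two exits, every additional skill improves the guarantee by an explicit amount. Theorem 4.3 shows that, when rooms have many exits, the difficulty remains in a corridor made of a single repeated room. Corollary 4.4 transfers these results to regret.

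## 2 RELATED WORK

The distinction between the two optima is a form of Dietterich's (2000) distinction between recursive and hierarchical optimality. Recent guarantees do not resolve it. Drappo et al. (2025) pay a linear term. Jonsson et al. (2026) obtain polynomial sample complexity against the benchmark in which each sub-problem is solved for its own reward.

Hauskrecht et al. (1998) observe that one skill per exit can be far from optimal. They, Parr (1998), and Wen et al. (2020) use skills that are optimal for a collection of exit values. To guarantee a small loss, this collection grows with the accuracy and the horizon. We ask what can be done for a given map with a given budget of skills.

Hardness is known for memoryless policies under partial observability (Littman, 1994; Lusena et al., 2001). It is also known for choosing options that reduce sample complexity or planning time (Brunskill and Li, 2014; Jinnai et al., 2019). Those results do not cover our setting, where the agent can force any exit at a small cost and a constant-factor guarantee is always available. To our knowledge, no approximation threshold was known for this problem.

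Our proofs borrow several ideas. Replacing a point by an unbiased mixture of stored points is dual quantisation (Pagès and Wilbertz, 2012). The rounding game in Appendix A extends the minimax-regret pricing problem of Bergemann and Schlag (2008), whose value $1/e$ is the case of one level. We solve it by systematic sampling (Madow, 1949). Hashing the labels of a Label Cover instance follows the partition systems of Feige (1998). The conclusion for three exits is analogous to approximation resistance (Håstad, 2001).

## 3 PROBLEM SETTING

We describe the decomposition (Sec. 3.1), the optima to be compared (Sec. 3.2), an example (Sec. 3.3), and the learning problem (Sec. 3.4).

### 3.1 Hierarchical MDP

There are $L$ low-level MDPs, called *room types*. Each has one entry state, at most $n$ absorbing exits, and horizon $H_l$. A *skill* is a policy for one room type. It may be randomised and may depend on the history inside the room. Its *exit vector* $q$ lists the probabilities $q(e)$ of reaching each exit $e$ in time.

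If no exit is reached, the episode is lost, as it is under GHRL. In our hard instances this happens only by falling into an absorbing trap, so allowing further attempts would not affect the lower bounds.

The *map* consists of high-level states $\mathcal S_h$, a room type $\phi(s)$ for each state, and a next state $\psi(s,e)$ for each exit. It has an initial state, an absorbing goal, and possibly an absorbing dead end. An episode has $H$ high-level steps. The value of a policy is its probability of reaching the goal.

All probabilities are rational. The *size* $Z$ of an instance is its description length, with $H$ and $H_l$ written in unary.

**Assumption 1** ($\lambda$-reliability). For every room type and exit $e$, some skill has $q(e)\ge(1+\lambda/H)^{-1}$.

**Assumption 2.** The map contains a path of length at most $H$ from the initial state to the goal.

Assumption 1 quantifies the sub-goal reachability used by Drappo et al. (2025). It implies that their largest failure probability $\mathbb P_{\max}$, taken over the separately optimal skills, is at most $\lambda/H$. We write $\mathcal D(n,\lambda)$ for the instances satisfying both assumptions.

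### 3.2 Separate, Joint and Flat Optima

An *$m$-skill hierarchy* consists of a *library* of at most $m$ skills for each room type, and a high-level policy that selects a skill on entering each room. Let $V_m$ be the largest value of such a hierarchy. The joint optimum $(\nu^*,\mu^*)$ of Drappo et al. (2025) is the best hierarchy with one deterministic skill per exit.

Let $V^*$ be the optimal value when libraries are unrestricted. This is the flat optimum, with the agent waiting at an exit until the low-level episode ends. It can be computed by backward induction.

The *goal-conditioned library* contains, for each exit $e$, a skill maximising $q(e)$. Following the path of Assumption 2 with these skills gives, for $m\ge n$,

$$
1\ \ge\ V^*\ \ge\ V_m\ \ge\ (1+\lambda/H)^{-H}\ \ge\ e^{-\lambda}. \tag{1}
$$

### 3.3 A simple example

The following example is in the spirit of Hauskrecht et al. (1998). A room has two exits and three actions. Two actions aim at one exit each and fall into a trap with probability $\eta<1/2$. The third leaves by a uniformly random exit and never fails.

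Consider a corridor of $H$ copies in which both exits lead onward. The goal-conditioned library has value $(1-\eta)^H$, while $V_1=1$.

Now modify two copies, so that only the first exit leads onward in one and only the second in the other. Three useful skills then compete for two places in the library. In a larger map, the skills that are needed depend on the route, and the best route depends on the skills that are stored.

### 3.4 Learning in a Hierarchical MDP

An *$m$-skill learner* knows the map but not the low-level transitions. In each episode $k\le K$ it plays an $m$-skill hierarchy, whose value we denote by $V^{(k)}$. It may replace all its skills between episodes. It is *efficient* if it runs in time polynomial in $Z$ and $K$. Its $\alpha$-regret against a benchmark $V$ is

$$
R_\alpha(V,K)=\mathbb E\sum_{k=1}^K\big(\alpha V-V^{(k)}\big).
$$

Ordinary regret is the case $\alpha=1$.

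## 4 MAIN RESULT

Let $W_1,W_2,\dots$ be independent and uniform on $[0,1]$. For $t\ge0$, the expected number of summands needed to exceed $t$ is

$$
U(t)=\sum_{j\ge0}\mathbb P(W_1+\dots+W_j\le t)=\sum_{j=0}^{\lfloor t\rfloor}\frac{(-1)^j(t-j)^je^{t-j}}{j!}.
$$

For $m\ge n\ge2$, define

$$
\gamma=\gamma(n,m)=\begin{cases}1/U(m/2-1)&\text{if }n=2,\\ 1&\text{if }n\ge3.\end{cases}
$$

| $m$ | 2 | 3 | 4 | 5 | 6 | large |
|---|---|---|---|---|---|---|
| $\gamma(2,m)$ | $1$ | $e^{-1/2}$ | $e^{-1}$ | $\approx0.273$ | $1/(e^2-e)$ | $\sim1/m$ |

Throughout, $n$, $m$ and a rational $\lambda>0$ are fixed unless stated otherwise.

**Theorem 4.1.** *There is a deterministic polynomial-time algorithm that, on every instance in $\mathcal D(n,\lambda)$, returns an $m$-skill hierarchy with deterministic skills and value at least $e^{-\gamma\lambda}V^*$.*

For $n\ge3$, this follows from Eq. (1). For $n=2$, we use Algorithm 1, which is analysed in Appendix B. It writes a nonzero exit vector as $(1-x,x)/c$ and represents it by the point $(x,c)$. Here $x$ describes how the skill divides its probability between the exits, and $1/c$ is its probability of reaching an exit at all.

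**Algorithm 1** Library selection for two exits

1. Solve the flat problem. For each room type, collect the deterministic skills selected at all high-level states and times, discarding those with zero exit vector.
2. Add the two goal-conditioned skills, recording only the probability of the intended exit. Their points have $x=0$ and $x=1$.
3. For each type $i$, compute the lower convex envelope $c_i:[0,1]\to\mathbb R$ of its points. Keep only the skills at its vertices.
4. Solve the high-level MDP with the recorded vectors of these skills. Let $w_i(y)$ be the expected number of uses of vertex $y$ of type $i$, conditional on reaching the goal.
5. For each $i$, choose a set $\mathcal L_i$ of at most $m$ vertices, including $0$ and $1$, that minimises $\sum_y w_i(y)\big(c_i^{\mathcal L_i}(y)-c_i(y)\big)$. Here $c_i^{\mathcal L_i}$ is the linear interpolation of $c_i$ at $\mathcal L_i$.
6. Return these libraries and an optimal high-level policy for them.

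The next result shows that the guarantee cannot be improved, even against a benchmark with a single skill per room type.

**Theorem 4.2.** *For every $\varepsilon>0$ there are constants $a>b>0$, with $b/a<e^{-\gamma\lambda}+\varepsilon$, such that it is NP-hard to distinguish the following cases on $\mathcal D(n,\lambda)$:*

- *one deterministic skill per room type achieves value at least $a$;*
- *$V_m\le b$.*

*In both cases the constructed instances have $V^*\ge a$, and each room has a single decision state. For $n\ge3$, one can take $a\ge1-\varepsilon$ and $b\le e^{-\lambda}+\varepsilon$.*

The proof is in Appendix C. The map contains long stretches that test how often each exit is used. The route determines which tests each room type must face. A solution of a Label Cover instance gives a route on which each type faces only one test. Without a solution, every route exposes most types to an almost uniform mixture of tests.

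Theorem 4.2 uses many room types with few exits. The next result, proved in Appendix D, uses one room type with many exits.

**Theorem 4.3.** *Fix $\varepsilon,\delta\in(0,1)$. Consider $\lambda$-reliable corridors made of $N$ copies of one room with at most $N^\delta$ exits, where each exit leads to the next copy or to the dead end. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomised polynomial-time algorithm distinguishes the following cases:*

- *two deterministic skills achieve value at least $1-\varepsilon$;*
- *every hierarchy with at most $N^{1-\delta}$ skills has value at most $e^{-\lambda}+\varepsilon$.*

The number of skills is close to the largest possible, since $N$ skills attain $V^*$ in such a corridor.

**Corollary 4.4.** *On $\mathcal D(n,\lambda)$, there is an efficient $m$-skill learner with*

$$
R_{e^{-\gamma\lambda}}(V^*,K)\le \mathrm{poly}(Z)\,K^{2/3}\log(2K).
$$

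*Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient $m$-skill learner satisfies either of the following on all of $\mathcal D(n,\lambda)$, for any fixed $\beta>0$:*

1. *$R_\alpha(V_1,K)\le\mathrm{poly}(Z)K^{1-\beta}$, with a fixed $\alpha>e^{-\gamma\lambda}$;*
2. *$R_1(V_1,K)\le\kappa K+\mathrm{poly}(Z)K^{1-\beta}$, with $n\ge3$ and a fixed $\kappa<1-e^{-\lambda}$.*

*Both lower bounds also hold against the joint optimum of Drappo et al. (2025).*

A proof is in Appendix E.

## 5 DISCUSSION

**The linear term.** GHRL issues at most $HK$ instructions, so the linear term in its bound is at most $2\mathbb P_{\max}HK\le2\lambda K$. Since $e^{-\lambda}V^*\ge V^*-(1-e^{-\lambda})$, Corollary 4.4 shows that the best worst-case linear term for $n\ge3$ is exactly

$$
(1-e^{-\lambda})K.
$$

For small $\lambda$, the term of Drappo et al. (2025) can therefore be reduced by a factor of about two, and no further.

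**The source of the obstruction.** The lower bounds hold even when the transitions are known. With unlimited computation, an $m$-skill learner has sublinear regret against $V_m$ with a polynomial prefactor (Appendix E). An efficient flat learner such as UCBVI (Azar et al., 2017) also has sublinear regret. The linear term arises when polynomial time and reuse of skills are required together.

**The structural gap.** Applying Theorem 4.2 to unsatisfiable inputs and combining it with Theorem 4.1 gives, without any complexity assumption,

$$
\inf_{\mathcal D(n,\lambda)}\frac{V_m}{V^*}=e^{-\gamma\lambda}.
$$

Thus the best efficient guarantee against the joint optimum equals the best possible guarantee against the flat optimum.

**Scope.** These are worst-case results, and the horizon in Theorem 4.2 is large compared with $m$. Some parameter must grow for hardness to occur. If $L$, $n$ and $m$ are all bounded, one can round exit vectors down to multiples of $\varepsilon/(nH)$, check by linear programming which grid vectors some skill dominates, and enumerate all libraries. This approximates $V_m$ within $\varepsilon$ in polynomial time. We have not optimised the rate $K^{2/3}$.

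## 6 CONCLUSION

We determined the polynomial-time approximation threshold for the jointly optimal hierarchy when sub-goals are reliable. With three or more exits, training each skill for its own sub-goal attains the threshold. With two exits, additional skills help at a rate given by the uniform renewal function. It remains open whether geometric restrictions on the map, such as the grid layouts used in navigation experiments, permit better guarantees.

## References

Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45(3).

Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.

Bergemann, D. and Schlag, K. H. (2008). Pricing without priors. *Journal of the European Economic Association*, 6(2–3).

Brafman, R. I. and Tennenholtz, M. (2002). R-max: A general polynomial time algorithm for near-optimal reinforcement learning. *JMLR*, 3.

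Brunskill, E. and Li, L. (2014). PAC-inspired option discovery in lifelong reinforcement learning. *ICML*.

Dietterich, T. G. (2000). Hierarchical reinforcement learning with the MAXQ value function decomposition. *JAIR*, 13.

Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89(5).

Drappo, G., Robert, A., Restelli, M., Faisal, A. A., Metelli, A. M., and Pike-Burke, C. (2025). Efficient exploitation of hierarchical structure in sparse reward reinforcement learning. *AISTATS*.

Feige, U. (1998). A threshold of ln n for approximating set cover. *Journal of the ACM*, 45(4).

Håstad, J. (2001). Some optimal inapproximability results. *Journal of the ACM*, 48(4).

Hauskrecht, M., Meuleau, N., Kaelbling, L. P., Dean, T., and Boutilier, C. (1998). Hierarchical solution of Markov decision processes using macro-actions. *UAI*.

Jinnai, Y., Abel, D., Hershkowitz, D. E., Littman, M., and Konidaris, G. (2019). Finding options that minimize planning time. *ICML*.

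Jonsson, A., Kaufmann, E., Tedeschi, G., and Steccanella, L. (2026). Sample efficient hierarchical reinforcement learning via best policy identification. arXiv:2607.29294.

Littman, M. L. (1994). Memoryless policies: Theoretical limitations and practical results. *Simulation of Adaptive Behavior*.

Lusena, C., Goldsmith, J., and Mundhenk, M. (2001). Nonapproximability results for partially observable Markov decision processes. *JAIR*, 14.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Annals of Mathematical Statistics*, 20(3).

Pagès, G. and Wilbertz, B. (2012). Intrinsic stationarity for vector quantization: Foundation of dual quantization. *SIAM Journal on Numerical Analysis*, 50(2).

Parr, R. (1998). Flexible decomposition algorithms for weakly coupled Markov decision problems. *UAI*.

Raz, R. (1998). A parallel repetition theorem. *SIAM Journal on Computing*, 27(3).

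Wen, Z., Precup, D., Ibrahimi, M., Barreto, A., Van Roy, B., and Singh, S. (2020). On efficiency in hierarchical reinforcement learning. *NeurIPS*.

## A A ROUNDING GAME

A *ladder* is a finite set $\Lambda\subset(0,1]$. For $u\in[0,1]$, let $\lfloor u\rfloor_\Lambda$ be the largest element of $\Lambda\cup\{0\}$ that is at most $u$.

Extend $U$ by zero on the negative half-line. On $[0,\infty)$ it is continuous and strictly increasing, with $U(0)=1$. Conditioning on $W_1$ gives

$$
U(t)=1+\int_{t-1}^tU(r)\,dr\qquad(t\ge0). \tag{2}
$$

**Lemma A.1.** *Let $k\ge0$ be real.*

*(i) Let $t$ be uniform on $(0,1]$, and let $\Lambda_t=\{U(t+j)/U(k): j\in\mathbb Z_{\ge0},\ t+j\le k\}$. Then $\mathbb E[u-\lfloor u\rfloor_{\Lambda_t}]\le1/U(k)$ for every $u\in[0,1]$.*

*(ii) Every random ladder with $\mathbb E|\Lambda|\le k$ satisfies $\sup_{u\in[0,1]}\mathbb E[u-\lfloor u\rfloor_\Lambda]\ge1/U(k)$.*

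*Proof.* (i) The claim is immediate if $u<1/U(k)$. Otherwise write $u=U(r)/U(k)$ with $r\in[0,k]$. The largest point of $t+\mathbb Z$ not exceeding $r$ is $r-W$, where $W$ is uniform on $[0,1]$. Hence $\lfloor u\rfloor_{\Lambda_t}=U(r-W)/U(k)$ almost surely. By Eq. (2), the expected difference is $1/U(k)$.

(ii) Call the supremum $\beta$. Define

$$
\Phi(u)=\mathbb E|\Lambda\cap(0,u]|,\qquad G(t)=\mathrm{Leb}\{s\in[0,1]:\Phi(s)\le t\}.
$$

Then $G(t)=0$ for $t<0$, and $G(k)=1$.

Fix $t\ge0$ and $0\le u<G(t)$. Since $\Phi$ is nondecreasing, $\Phi(u)\le t$. Markov's inequality gives

$$
\beta\ge\int_0^u\mathbb P\big(\Lambda\cap(s,u]=\emptyset\big)\,ds\ge\int_0^u\big(1-t+\Phi(s)\big)_+\,ds.
$$

The last integrand is the length of $\{r\in[t-1,t]:r<\Phi(s)\}$. Letting $u\uparrow G(t)$ and exchanging the integrals yields

$$
\beta\ge\int_{t-1}^t\big(G(t)-G(r)\big)\,dr.
$$

This also holds when $G(t)=0$. Therefore $G(t)\le\beta\,\mathbb I\{t\ge0\}+\mathbb E\,G(t-W_1)$ for every real $t$.

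Iterate this inequality. The remainder tends to zero, because $G\le1$ and $W_1+\dots+W_j\to\infty$. We obtain $G(t)\le\beta U(t)$, and taking $t=k$ proves the claim. □

## B PROOF OF THEOREM 4.1

Only $n=2$ remains. A room with one exit keeps its best skill and loses nothing, so we consider rooms with two exits. We first prove an interpolation bound.

**Lemma B.1.** *Let $g:[0,1]\to[0,1]$ be concave and piecewise linear. There is a random set $\mathcal L$ of at most $m$ vertices of $g$, including $0$ and $1$, whose linear interpolation $g^{\mathcal L}$ satisfies*

$$
\mathbb E\big[g(y)-g^{\mathcal L}(y)\big]\le\gamma(2,m)\quad\text{at every vertex }y.
$$

*Proof.* Let $g$ attain its maximum $g^*$ at $x^*$, and put $D=g^*-g$. Define

$$
A(y)=\begin{cases}g^*-\dfrac{D(y)}{1-y}&y<x^*,\\ g^*&y\ge x^*,\end{cases}
\qquad
B(y)=\begin{cases}g^*&y\le x^*,\\ g^*-\dfrac{D(y)}{y}&y>x^*.\end{cases}
$$

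Then

$$
g(y)=(1-y)A(y)+yB(y). \tag{3}
$$

For $y<y'<x^*$, convexity of $D$ and $D(x^*)=0$ give

$$
D(y')\le D(y)\,\frac{x^*-y'}{x^*-y}\le D(y)\,\frac{1-y'}{1-y}.
$$

So $A$ is nondecreasing. Since $A(0)=g(0)$ and $A\le g^*$, it takes values in $[0,1]$. By symmetry, $B$ is nonincreasing with values in $[0,1]$.

Apply Lemma A.1(i) with $k=m/2-1$. Use two offsets $t,t'\in(0,1]$, where $t$ is uniform and $t'=t+1/2$ modulo one. If $k$ is an integer, each ladder has $k$ levels. Otherwise exactly one offset is at most $1/2$, and the ladders have $k+1/2$ and $k-1/2$ levels. In both cases there are $m-2$ levels in total.

Start with $\mathcal L=\{0,1\}$. For each $a\in\Lambda_t$, add the leftmost vertex at which $A\ge a$, if there is one. For each $b\in\Lambda_{t'}$, add the rightmost vertex at which $B\ge b$, if there is one.

Fix a vertex $y$, and put $a=\lfloor A(y)\rfloor_{\Lambda_t}$ and $b=\lfloor B(y)\rfloor_{\Lambda_{t'}}$. By construction, $\mathcal L$ contains points $x\le y\le x'$ with $A(x)\ge a$ and $B(x')\ge b$. Monotonicity also gives $A(x')\ge a$ and $B(x)\ge b$.

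By Eq. (3), the line $z\mapsto(1-z)a+zb$ is at most $g$ at both $x$ and $x'$. Since $g^{\mathcal L}$ is concave and agrees with $g$ at these points, the line is at most $g^{\mathcal L}$ at $y$. Therefore

$$
g(y)-g^{\mathcal L}(y)\le(1-y)\big(A(y)-a\big)+y\big(B(y)-b\big).
$$

Taking expectations and using Lemma A.1(i) completes the proof. □

*Proof of Theorem 4.1.* Consider skills with points $(x_j,c_j)$ and convex weights $\omega_j$. Put $y=\sum_j\omega_jx_j$ and $c=\sum_j\omega_jc_j$. Selecting skill $j$ with probability $\omega_jc_j/c$ produces the exit vector $(1-y,y)/c$. Thus a randomised high-level policy can realise any convex combination of points.

It follows that each skill of Step 1 is dominated coordinatewise by a mixture of the recorded vectors kept in Step 3. Values are monotone in exit vectors. So the deterministic high-level policy $\mu$ of Step 4 has value at least $V^*$ under the recorded vectors.

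By Assumption 1 and convexity, $1\le c_i\le1+\lambda/H$. Apply Lemma B.1 to $g_i=1-(c_i-1)H/\lambda$. The minimiser in Step 5 is at least as good as the random set in that lemma. Since $\sum_{i,y}w_i(y)\le H$,

$$
\sum_{i,y}w_i(y)\big(c_i^{\mathcal L_i}(y)-c_i(y)\big)\le\gamma\lambda. \tag{4}
$$

Whenever $\mu$ selects vertex $y$ in a room of type $i$, select instead the mixture of library skills with recorded vector $(1-y,y)/c_i^{\mathcal L_i}(y)$. Since $c_i\ge1$, this multiplies the probability of either exit by

$$
\frac{c_i(y)}{c_i^{\mathcal L_i}(y)}\ge\exp\Big(-\big(c_i^{\mathcal L_i}(y)-c_i(y)\big)\Big).
$$

The new value is the value of $\mu$ times the expected product of these factors, under $\mu$ and conditional on success. By Jensen's inequality and Eq. (4), it is at least $e^{-\gamma\lambda}V^*$. The true exit vectors dominate the recorded ones, so the policy of Step 6 does at least as well.

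Finally, there are at most $|\mathcal S_h|H+2$ points per type. The weights in Step 4 come from a forward and a backward recursion. The objective in Step 5 is a sum over consecutive pairs of chosen vertices, so dynamic programming minimises it. Every step takes polynomial time. □

## C PROOF OF THEOREM 4.2

It suffices to treat $n\in\{2,3\}$. Fix a small $\theta<1/4$ such that $1/\theta$ is an integer, and put $Q=18/\theta^2$.

### C.1 The room

The room has one decision state. Each action $a$ has a distribution $x_a$ over the exits and a *cost* $f_a\in[0,1]$. With $\zeta=\lambda/H$, its exit vector is

$$
\frac{x_a}{1+\zeta f_a},
$$

and the remaining probability leads to a trap. For each exit there will be a *direct* action of cost $1$ whose distribution is concentrated on that exit. This ensures $\lambda$-reliability. A skill is a distribution over actions, and its cost is the average cost.

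Some actions will also serve as *tests*. Test $j$ *forbids* action $a$ if, for some exit $e$,

$$
x_a(e)>0\quad\text{and}\quad x_a(e)\ge Qx_j(e).
$$

A skill *suits* $j$ if it puts probability at most $\theta$ on the actions forbidden by $j$.

Given a list of $J$ tests, possibly with repetitions, let $\bar f$ be their average cost. For a library $\mathcal L$, let $p_j(\mathcal L)$ be the least cost of a skill in $\mathcal L$ that suits $j$. If there is no such skill, set $p_j(\mathcal L)=2J$.

**Lemma C.1.** *There are a finite set of actions and a list of tests, depending only on $n,m,\theta$, such that every library of at most $m$ skills satisfies*

$$
\frac1J\sum_jp_j(\mathcal L)\ge\bar f+\gamma-3\theta.
$$

*For $n=3$, we have $\bar f=0$.*

*Proof.* **Three exits.** Let $J=m/\theta$. Besides the direct actions, take actions $j=1,\dots,J$ of cost zero with

$$
x_j(2)=Q^{-j},\qquad x_j(3)=Q^{j-J-1},
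$$

and the remaining mass on exit $1$. These actions are the tests.

Test $j$ forbids each action $i<j$ through exit $2$, and each action $i>j$ through exit $3$. A skill that suits two different tests therefore puts probability at most $2\theta$ on the zero-cost actions. Its cost is at least $1-2\theta$.

So all but at most $m$ tests have $p_j(\mathcal L)\ge1-2\theta$. The average is at least $(1-\theta)(1-2\theta)\ge1-3\theta$.

**Two exits.** Take actions $(e,i)$ for $e\in\{1,2\}$ and $i\in\{0,\dots,1/\theta\}$. Action $(e,i)$ has cost $1-i\theta$. Its distribution puts mass $\xi_i$ on the exit other than $e$, where

$$
\xi_0=0,\qquad \xi_i=Q^{\,i-1/\theta-2}\quad(i\ge1).
$$

The actions $(e,0)$ are direct. As a test, $(e,j)$ forbids exactly the actions outside $\{(e,i):i\le j\}$.

To choose the list, consider a finite zero-sum game. One player chooses ladders $\Lambda_1,\Lambda_2\subseteq\{\theta,2\theta,\dots,1\}$ with at most $m-2$ levels in total. The other chooses $(e,j)$ and receives $j\theta-\lfloor j\theta\rfloor_{\Lambda_e}$.

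Under any mixed strategy of the first player, one ladder has expected size at most $m/2-1$. Lemma A.1(ii) applies to it. Rounding $u$ down to a multiple of $\theta$ reduces the payoff by at most $\theta$. So the value of the game is at least $\gamma-\theta$.

By the minimax theorem, the second player has a rational mixed strategy guaranteeing this value. Give this strategy weight $1-\theta$, and give weight $\theta/2$ to each of $(1,0)$ and $(2,0)$. The resulting distribution guarantees at least $\gamma-2\theta$. Write it as the uniform distribution on a list of $J$ tests.

Now fix $\mathcal L$. If no skill suits $(1,0)$, or no skill suits $(2,0)$, the average of $p_j(\mathcal L)$ is at least $2\ge\bar f+\gamma$, and we are done.

Otherwise, note that a skill can suit tests for only one value of $e$, since $\theta<1/2$. If $j$ is the least index for which it suits $(e,j)$, give it side $e$ and level $j\theta$. Its cost is at least $1-j\theta-\theta$.

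Two skills have level zero. The positive levels therefore form ladders $\Lambda_1,\Lambda_2$ with at most $m-2$ levels in total. A skill suiting $(e,j)$ has side $e$ and level at most $j\theta$. Hence

$$
p_{(e,j)}(\mathcal L)\ge1-\lfloor j\theta\rfloor_{\Lambda_e}-\theta
=f_{(e,j)}+\big(j\theta-\lfloor j\theta\rfloor_{\Lambda_e}\big)-\theta.
$$

Averaging over the list proves the claim. □

### C.2 Testing a library

A *block* for test $j$ consists of $T$ consecutive visits to one room type. The high-level state counts the uses of each exit. As soon as the count of some exit $e$ exceeds $2Tx_j(e)$, the map leads to the dead end. A block has $O(T^3)$ high-level states.

Let $x_{\min}$ be the least positive value of $x_a(e)$, and put $\tau=\zeta T$.

**Lemma C.2.** *Suppose that $T\ge Q/x_{\min}$ and $\tau\le\theta/(2J)$.*

*(i) Always playing action $j$ passes the block with probability at least $e^{-\tau f_j}\big(1-3/(Tx_{\min})\big)$.*

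*(ii) Any high-level policy using the library $\mathcal L$ passes it with probability at most $\exp\big(-\tau(p_j(\mathcal L)-3\theta)\big)$.*

*Proof.* (i) In $T$ independent plays of $j$, the trap is avoided with probability $(1+\zeta f_j)^{-T}\ge e^{-\tau f_j}$. Conditional on this, the count of exit $e$ is binomial with mean $Tx_j(e)$. By Chebyshev's inequality, it exceeds twice its mean with probability at most $1/(Tx_{\min})$. There are at most three exits.

(ii) Each use of an action forbidden through exit $e$ produces that exit with probability at least $\frac12\max\{Qx_j(e),x_{\min}\}$. The exit occurs at most $2Tx_j(e)+1$ times before the block ends. The expected number of such uses is therefore at most

$$
\frac{4T}{Q}+\frac{2}{x_{\min}}\le\frac{6T}{Q}.
$$

Summing over exits, forbidden actions are used at most $\theta^2T$ times in expectation. So skills that do not suit $j$ are used at most $\theta T$ times in expectation.

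Let $P$ be the probability of passing. If $P<1-\theta$, then $1-P>\theta\ge\tau p_j(\mathcal L)$.

If $P\ge1-\theta$, the expected number of visits is at least $(1-\theta)T$. Skills that suit $j$ are then used at least $(1-2\theta)T$ times in expectation. In particular such a skill exists, and $p_j(\mathcal L)\le1$. Since $\zeta\le\theta$, each such use leads to the trap with probability at least $(1-\theta)\zeta p_j(\mathcal L)$. Thus

$$
1-P\ge(1-2\theta)(1-\theta)\,\tau p_j(\mathcal L)\ge\tau\big(p_j(\mathcal L)-3\theta\big).
$$

In both cases, the claim follows from $P\le e^{-(1-P)}$. □

### C.3 The reduction

A Label Cover instance is a bipartite graph $(\mathcal U,\mathcal V,E)$, regular on each side, with alphabets $\Sigma',\Sigma$ and a map $\pi_{uv}:\Sigma'\to\Sigma$ for each edge. A labelling $\ell$ satisfies the edge $(u,v)$ if $\pi_{uv}(\ell(u))=\ell(v)$. We use the following result.

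**Theorem** (Arora et al., 1998; Raz, 1998; regular form in Feige, 1998). *For every $\delta>0$ there are finite alphabets for which it is NP-hard to distinguish instances where some labelling satisfies all edges from instances where every labelling satisfies at most a $\delta$ fraction.*

Choose $\delta$ so that $2J^{3/2}\sqrt\delta\le\theta$, and index the list of tests by $[J]$.

**Construction.** Create a room type $(v,h)$ for each $v\in\mathcal V$ and each function $h:\Sigma\to[J]$. Each is a copy of the room in Lemma C.1. To make the types distinct as MDPs, one can add to each a different dominated action, which changes no optimal value.

The map processes the vertices $u\in\mathcal U$ in order:

1. The agent chooses a label $\sigma\in\Sigma'$ in a binary tree of depth $d=\lceil\log_2|\Sigma'|\rceil$. Each internal node is a room of its own type, with two exits that can be chosen with certainty.
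2. For each edge $(u,v)$ and each $h$, the agent must pass a block of type $(v,h)$ for test $h(\pi_{uv}(\sigma))$.
3. All surviving routes merge before the next vertex.

The goal follows the last vertex. Every successful route has $B=|E|J^{|\Sigma|}$ blocks, and we set $H=BT+d|\mathcal U|$.

By taking disjoint copies of the Label Cover instance, assume that $B\ge2J\lambda/\theta$. Choose a polynomially bounded integer $T$ with

$$
T\ge\frac{Q}{x_{\min}},\qquad T\ge\frac{3B}{\theta x_{\min}},\qquad \theta BT\ge d|\mathcal U|.
$$

Then $(1-\theta)\lambda\le B\tau\le\lambda$, and Lemma C.2 applies. The construction has polynomial size.

**Completeness.** Suppose that $\ell$ satisfies every edge, and follow the labels $\ell(u)$. Type $(v,h)$ then faces only the test $h(\ell(v))$. Give it the corresponding action as its only skill. Each tree node also needs only one skill.

As $h$ ranges over all functions, $h(\ell(v))$ is uniform on $[J]$. Lemma C.2(i) gives value at least

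$$
a:=(1-\theta)e^{-\lambda\bar f}.
$$

On any instance, an unrestricted policy can choose arbitrary labels and play the matching action in each block. The same calculation gives $V^*\ge a$. In particular, Assumption 2 holds.

**Soundness.** Suppose that every labelling satisfies at most a $\delta$ fraction of the edges. Fix libraries $\mathcal L_{v,h}$ of at most $m$ skills. Surviving routes merge at fixed times, so some optimal high-level policy chooses a fixed label $\ell(u)$ at each $u$.

Let $w_v(\sigma)$ be the fraction of edges at $v$ with $\pi_{uv}(\ell(u))=\sigma$. Giving each $v$ its most frequent label shows that, for uniform $v$,

$$
\mathbb E_v\|w_v\|_2^2\le\mathbb E_v\max_\sigma w_v(\sigma)\le\delta. \tag{5}
$$

The fraction of blocks of type $(v,h)$ that use test $j$ is

$$
r_{v,h}(j)=\sum_\sigma w_v(\sigma)\,\mathbb I\{h(\sigma)=j\}.
$$

For uniform $h$, it has mean $1/J$ and variance at most $\|w_v\|_2^2/J$. By the Cauchy–Schwarz inequality and Eq. (5),

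$$
\mathbb E_{v,h}\sum_j\big|r_{v,h}(j)-1/J\big|\le\sqrt{J\delta}.
$$

Every type $(v,h)$ occurs in the same number of blocks, and $0\le p_j\le2J$. Lemma C.1 therefore bounds the average over all blocks:

$$
\mathbb E_{v,h}\sum_jr_{v,h}(j)\,p_j(\mathcal L_{v,h})\ge\bar f+\gamma-3\theta-2J\sqrt{J\delta}\ge\bar f+\gamma-4\theta.
$$

Multiplying the bounds of Lemma C.2(ii), and using $\bar f+\gamma\le2$, gives

$$
V_m\le\exp\big(-B\tau(\bar f+\gamma-7\theta)\big)\le\exp\big(-\lambda(\bar f+\gamma-9\theta)\big)=:b.
$$

The ratio $b/a=e^{-\gamma\lambda+9\theta\lambda}/(1-\theta)$ tends to $e^{-\gamma\lambda}$ as $\theta\to0$. For $n=3$ we have $\bar f=0$, so $a\to1$ and $b\to e^{-\lambda}$. □

## D PROOF OF THEOREM 4.3

We use the hardness of Minimum Monotone Satisfying Assignment. Dinur and Safra (2004) prove a gap of $2^{(\log z)^{1-o(1)}}$, where $z$ is the size of the formula. The following weaker form suffices.

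**Theorem** (Dinur and Safra, 2004). *Given a monotone AND/OR formula with $z$ leaves and an integer $s\ge1$, it is NP-hard to distinguish whether some set of at most $s$ variables satisfies it, or every satisfying set has more than $s\ln^2z$ variables.*

We may assume that $z$ is large. Put $H=N=z^{\lceil2/\delta\rceil}$ and $\eta=\lambda/(N+\lambda)\le1/z$. Fix a rational $\theta\in(0,1)$ with $e^{-2\theta\lambda}\ge1-\varepsilon$.

**The room.** There is one exit for each variable and one extra exit $0$, so there are at most $z+1\le N^\delta$ exits. At the entry, the agent may aim directly at any exit, falling into a trap with probability $\eta$. This gives $\lambda$-reliability.

The agent may instead move to the root of the formula. At an OR gate it chooses a child. At an AND gate, a child is drawn with probability proportional to its number of leaves. At a leaf, the agent leaves by the exit of that variable. The horizon $H_l$ is long enough to reach every exit.

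Consider a deterministic skill that enters the formula. The variables it can reach form a satisfying set. Each is reached with probability at least $1/z$, since every step along a path has probability at least the ratio of the leaf counts of child and parent.

**The corridor.** For each copy $t$, form a set $D_t$ by including each variable independently with probability $\theta/s$. Exits in $D_t$ lead to the dead end. All other exits, including $0$, lead to the next copy, or to the goal after the last copy. Call a deterministic skill *safe at $t$* if it enters the formula and cannot reach $D_t$.

**Completeness.** A satisfying set of size at most $s$ gives a skill that reaches only variables in that set: choose a satisfied child at every OR gate. This skill is unsafe at each copy with probability at most $\theta$, independently. With probability $1-o(1)$, it is unsafe at no more than $2\theta N$ copies.

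At those copies, use the direct action to exit $0$. The two skills achieve value at least $(1-\eta)^{2\theta N}\ge e^{-2\theta\lambda}\ge1-\varepsilon$.

**Soundness.** A fixed set of more than $s\ln^2z$ variables avoids $D_t$ with probability at most $e^{-\theta\ln^2z}$. By a union bound, the probability that some such set avoids $D_t$ at $z$ or more copies is at most

$$
2^zN^ze^{-\theta z\ln^2z}=o(1).
$$

Outside this event, every deterministic skill is safe at fewer than $z$ copies. Wherever it is unsafe, it loses the episode with probability at least $\eta$.

A randomised skill $\nu$ is a mixture of deterministic ones. Let $\omega_t(\nu)$ be the weight of those that are safe at $t$. Then $\sum_t\omega_t(\nu)\le z$. With a library $\mathcal L$, the probability of passing copy $t$ is at most $1-\eta\big(1-\sum_{\nu\in\mathcal L}\omega_t(\nu)\big)$. The value is therefore at most

$$
\exp\big(-\eta(N-|\mathcal L|z)\big).
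$$

For $|\mathcal L|\le N^{1-\delta}$ we have $|\mathcal L|z/N\le1/z$. Since $\eta N\to\lambda$, the value is at most $e^{-\lambda}+\varepsilon$ for large $z$.

An algorithm distinguishing the two cases would thus place an NP-hard problem in BPP. □

## E PROOF OF COROLLARY 4.4

**Upper bound.** We use the R-max argument of Brafman and Tennenholtz (2002). Put $\xi=K^{-1/3}$. We may assume that $\xi$ is smaller than a constant depending on $\lambda$, since the claim is otherwise trivial.

Pool samples over all copies of a room type. Call a state-action pair *known* once it has $n_0$ samples, and freeze its empirical transition law at that point. Choose $n_0=\mathrm{poly}(Z)\,\xi^{-2}\log(2K)$ so that, with probability at least $1-1/K$, every frozen law is within $\xi/(HH_l)$ of the truth in total variation.

Before each episode, build a model $\widehat M$. Known pairs use their empirical laws. An unknown pair lets the agent leave at once by an exit of its choice. Play the hierarchy returned by Theorem 4.1 on $\widehat M$, acting arbitrarily within a room after an unknown pair is used.

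Let $M'$ be the same model with the true laws at the known pairs. When the frozen laws are accurate, values in $M'$ and $\widehat M$ differ by at most $\xi$, and exit probabilities differ by at most $\xi/H$.

Every true exit vector is dominated by one in $M'$. Indeed, at the first unknown pair, a skill can choose an exit with the conditional probabilities that the true continuation would produce, assigning any remaining mass arbitrarily. Hence $\widehat M$ is $(\lambda+O(\xi))$-reliable, and its flat optimum is at least $V^*-\xi$.

The true MDP and $M'$ agree until an unknown pair is used. Therefore

$$
V^{(k)}\ge e^{-\gamma\lambda}V^*-O(\xi)-\mathbb P(\text{episode }k\text{ uses an unknown pair}\mid\text{past}).
$$

At most $n_0Z$ episodes use an unknown pair. Summing over episodes gives $R_{e^{-\gamma\lambda}}(V^*,K)\le O(\xi K)+n_0Z+1$, as claimed.

The same domination shows that the $m$-skill optimum of $\widehat M$ is at least $V_m-\xi$. Replacing Theorem 4.1 by the exhaustive search of Section 5, with accuracy $\xi$, therefore gives the same bound on $R_1(V_m,K)$, in exponential time.

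**Lower bounds.** Suppose that a learner satisfies item 1. Choose $\varepsilon$ in Theorem 4.2 so that $\alpha a>b$. Simulate the learner on the constructed instance for a sufficiently large polynomial number of episodes.

In the first case of the theorem, the expected fraction of successful episodes is at least $(\alpha a+b)/2$. In the second case it is at most $b$, because every hierarchy played has value at most $b$. A constant number of independent simulations distinguishes the cases, which gives $\mathrm{NP}\subseteq\mathrm{BPP}$.

For item 2, choose $\varepsilon$ so that $1-\varepsilon-\kappa>e^{-\lambda}+\varepsilon$, and argue in the same way.

Finally, the hierarchy in the completeness proof is deterministic and stationary, with one skill per type. It belongs to the class over which Drappo et al. (2025) define their joint optimum, so both lower bounds apply to that benchmark. □
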